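\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ker}{\mathfrak{K}}
\newcommand{\dkoop}{\mathfrak{U}}
\newcommand{\Pn}{P_{\Omega_n}}
\newcommand{\hn}{h_{\Omega_n,M}}
\newcommand{\W}[1]{W^{#1,2}(M)}
\newcommand{\supp}{\operatorname{supp}}

\title{\LARGE \bf A Short Proof of Convergence Rates for Sobolev Kernel\\
Approximations of Koopman Operators over Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bounds of Paruchuri et al.\ for
kernel approximations of Koopman operators. The setting is a compact
$d$-dimensional Riemannian manifold and a native space equivalent to the
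Sobolev space of real order $t>d/2$. For the data-dependent bound, the native
space is assumed invariant under the Koopman operator. The difficulty in these
bounds lies in the ``many zeros'' theorem, which is proved here from
Plancherel's theorem and a dilation, with no polynomial approximation and no
covering at the scale of the samples. The argument gives the pointwise rate
$h^{t-d/2}$ in the fill distance $h$. Two examples show that this exponent
cannot be increased, and that the constant in the data-dependent bound of
Paruchuri et al.\ must in general depend on the dynamics.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
Kernel approximations of Koopman operators now have a substantial error theory.
Probabilistic estimates can be found in \cite{philipp}, uniform estimates on
Euclidean domains in \cite{koehne}, and a survey in \cite{survey}. Paruchuri,
Guo, Kepler, Ryan, Wang, Kurdila and Stilwell \cite{source} obtained early
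bounds that are explicit in the fill distance of samples on a manifold. They
deduce these in a few steps from the many zeros theorem, which says that a
Sobolev function with closely spaced zeros is small in weaker norms. That
theorem is quoted in \cite{source} without proof, and it accounts for nearly
all the work in a complete argument.

We know of two established routes to it. The usual one goes back to Duchon
\cite{duchon} and Madych and Potter \cite{mp}, and was carried to fractional
orders by Narcowich, Ward and Wendland \cite{nww}. One covers the domain by
small star-shaped sets with bounded overlap, proves that the samples in each
set determine polynomials stably, approximates the function by a polynomial
through a fractional Bramble--Hilbert lemma, and sums the local estimates. The
versions on manifolds in \cite{hnw,fw}, and recently in \cite{fischer}, rest on
this theory. The second route, due to Pesenson \cite{pes1,pes2}, is the closer
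to ours, since it avoids polynomial reproduction. It derives a Poincar\'e-type
inequality from a covering lemma and estimates on small balls, and then raises
the order by an iteration that uses the spectrum of the Laplace--Beltrami
operator. The result \cite[Thm.~4.2]{pes2} is stated for well-separated samples
and a discrete family of rates.

The proof in this paper needs no polynomials, no covering lemma, no spectral
theory and no iteration, and it treats integer and fractional orders alike. The
observation behind it is that no rate has to be proved directly. It is enough
to know that, on $\RR^d$, sufficiently dense zeros make the $L^2$ norm a small
fraction of the Sobolev norm. This follows from the equicontinuity of the
Sobolev unit ball. A dilation then produces all the exponents at once.

\subsection{Summary of Results}
\subsubsection{The Problem Setup}
Let $M$ be a smooth, compact, connected Riemannian manifold of dimension
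$d\geq1$, with Riemannian distance $d_M$. We take $M$ without boundary, and
Remark~\ref{rem:boundary} gives the change needed for a smooth boundary. A map
$f:M\to M$ has the Koopman operator $U_fg:=g\circ f$. The samples form an
arbitrary finite set $\Omega_n=\{\xi_1,\dots,\xi_n\}\subset M$, for instance a
piece of an orbit, with fill distance
\[
 \hn:=\max_{x\in M}\min_{1\leq i\leq n}d_M(x,\xi_i).
\]
If $M$ is embedded in a Euclidean space, using the ambient distance changes
only the constants. We fix a kernel whose native space $H_M$ is equivalent to
$\W{t}$ for some real $t>d/2$, and write $\Pn$ for the orthogonal projection
onto the span of the kernels centered at the samples. Our three theorems and
the corollary carry the same numbers as their counterparts in \cite{source}.

\subsubsection{Projection-Based Approximations}
For $U_f^n:=U_f\Pn$ and small fill distance, Theorem~\ref{th:proj} bounds the
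error in the pullback space $f^*(\W{s})$ by $C\hn^{t-s}\|g\|_{\W{t}}$. It holds
for every real $s\in(d/2,t]$, a range that contains the integers
$d/2<s\leq\lceil t\rceil-1$ of \cite{source}.

\subsubsection{Data-Dependent Approximations}
The principal result of \cite{source} concerns $\dkoop_f^n:=\Pn U_f\Pn$. It
asserts that if $U_fH_M\subseteq H_M$, then there is a constant $C$ such that
\begin{multline}
\label{eq:main}
 |(U_fg)(x)-(\dkoop_f^ng)(x)|\\
 \leq C\hn^{t-s}\bigl(\|g\|_{\W{t}}+\|U_fg\|_{\W{t}}\bigr)
\end{multline}
for all $g\in\W{t}$, all $x\in M$ and all $\Omega_n$ of small enough fill
distance. Theorem~\ref{th:data} proves this for every real $s\in[d/2,t]$.

Two points about the original statement need care. First, its proof uses
$H_M\approx\W{t}\hookrightarrow\W{s}\hookrightarrow C(M)$, and hence $s>d/2$,
although its wording also admits smaller $s$. Second, its constant is chosen
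after $f$, and so may depend on $f$, as ours does.
Section~\ref{sec:examples} shows that nothing is lost on either point:
\eqref{eq:main} is false in general for $s<d/2$, and also with a constant
independent of $f$.

\subsubsection{Relation to Earlier Ideas}
The contribution is the proof of Lemma~\ref{lem:zeros}, which we have not seen
elsewhere. The inequalities in that lemma are known, and so are the individual
tools. Scaling is used in \cite{duchon,nww}, and absorbing a small term is
standard in sampling theory, including Pesenson's work. Jaming and Malinnikova
\cite{jm} treat related estimates as an uncertainty principle. The window
computation \eqref{eq:window} is the one that identifies Sobolev spaces with
modulation spaces \cite[Ch.~11]{groch}. Charts are used as in
\cite{fw,fischer}, and the splitting of the Koopman error is that of
\cite{source}. That invariance implies boundedness of $U_f$ is noted in
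\cite{philipp}. A Euclidean bound with the exponent $t-d/2$ and the norm of
$U_f$ appears in \cite{koehne} for Wendland kernels.

\section{CONSTRUCTIONS IN RKH SPACES}
\label{sec:rkh}
This section fixes notation and proves the many zeros theorem. We write
$A\lesssim B$ if $A\leq CB$ with $C$ depending only on $M$, the smoothness
indices and the kernel. On $\RR^d$ the constant depends only on $d$ and $t$.

\subsection{The RKH Space $H_M$ and Pullback Spaces}
Let $\Ker_M$ be a positive definite kernel on $M$, and put
$\Ker_{M,x}:=\Ker_M(x,\cdot)$. Its reproducing kernel Hilbert (RKH) space, or
native space, $H_M$ satisfies $(g,\Ker_{M,x})_{H_M}=g(x)$. The standing
assumption $H_M\approx\W{t}$ means that the two spaces coincide and have
equivalent norms. For a normed space $H$ of functions on $M$, the pullback
space $f^*(H):=\{u\circ f\mid u\in H\}$ carries the norm
\begin{equation}
\label{eq:pullback}
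 \|q\|_{f^*(H)}:=\inf\{\|u\|_H\mid u\in H,\ u\circ f=q\}.
\end{equation}

\subsection{Interpolation and Projection}
The operator $\Pn$ projects $H_M$ orthogonally onto
$H_{\Omega_n}:=\operatorname{span}\{\Ker_{M,\xi}\mid\xi\in\Omega_n\}$. Put
$Q_n:=I-\Pn$. The function $Q_ng$ is orthogonal to each $\Ker_{M,\xi_i}$, so it
vanishes on $\Omega_n$. Both projections are contractions on $H_M$, so
\begin{equation}
\label{eq:stable}
 \|\Pn g\|_{\W{t}}+\|Q_ng\|_{\W{t}}\lesssim\|g\|_{\W{t}}.
\end{equation}

\subsection{Sobolev Spaces over $\RR^d$}
With $\hat v(\omega):=\int v(x)e^{-2\pi ix\cdot\omega}dx$ and $r\geq0$, define
the norm and seminorm of $W^{r,2}(\RR^d)$ by
\[
 \|v\|_r:=\bigl\|(1+|\omega|)^r\hat v\bigr\|_{L^2},\qquad
 |v|_r:=\bigl\||\omega|^r\hat v\bigr\|_{L^2}.
\]
Then $|v|_0=\|v\|_{L^2}$, and for $\rho>0$
\begin{equation}
\label{eq:basic}
 \|v\|_r\leq2^r(|v|_0+|v|_r),\quad |v(\rho\,\cdot)|_r=\rho^{r-d/2}|v|_r.
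\end{equation}
Let $t>d/2$, so that $(1+|\omega|)^{-2t}$ is integrable. By Fourier inversion
and the Cauchy--Schwarz inequality, each $v\in W^{t,2}(\RR^d)$ is continuous,
$\|v\|_\infty\lesssim\|v\|_t$, and
\begin{equation}
\label{eq:equi}
 |v(y)-v(0)|\leq\varepsilon(\delta)\|v\|_t\qquad\text{for }|y|\leq\delta,
\end{equation}
where
\[
 \varepsilon(\delta)^2:=\int
 \frac{\min\{2,2\pi\delta|\omega|\}^2}{(1+|\omega|)^{2t}}\,d\omega.
\]
By dominated convergence, $\varepsilon(\delta)\to0$ as $\delta\to0$.

\begin{lem}
\label{lem:zeros}
Let $t>d/2$, $0\leq s\leq t$ and $h>0$. If $v\in W^{t,2}(\RR^d)$ has a zero
within distance $h$ of every point of $\RR^d$, then
\[
 |v|_s\lesssim h^{t-s}|v|_t,\qquad \|v\|_\infty\lesssim h^{t-d/2}|v|_t.
\]
\end{lem}
\begin{proof}
Let $w(y):=e^{-\pi|y|^2}$, and fix $\delta=\delta(d,t)>0$ with
$\varepsilon(\delta)\|w\|_t\leq2^{-t-1}$. By \eqref{eq:basic}, the hypothesis
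and both conclusions are unchanged when $(v,h)$ is replaced by
$(v(\rho\,\cdot),h/\rho)$. We may therefore assume that $h=\delta$.

For $x\in\RR^d$ put $v_x(y):=w(y)v(x+y)$, so that
\[
 \widehat{v_x}(\eta)=\int\hat w(\eta-\omega)\hat v(\omega)
 e^{2\pi ix\cdot\omega}d\omega.
\]
Plancherel's theorem in $x$ and the inequality
$1+|\eta|\leq(1+|\eta-\omega|)(1+|\omega|)$ give
\begin{align}
 \int\|v_x\|_t^2\,dx
 &=\iint(1+|\eta|)^{2t}|\hat w(\eta-\omega)\hat v(\omega)|^2d\omega\,d\eta
 \notag\\
 &\leq\|w\|_t^2\|v\|_t^2.\label{eq:window}
\end{align}
The function $v_x$ equals $v(x)$ at the origin and vanishes at some $y$ with
$|y|\leq\delta$. Hence $|v(x)|\leq\varepsilon(\delta)\|v_x\|_t$ by
\eqref{eq:equi}. Squaring and integrating in $x$, we obtain
\begin{equation}
\label{eq:absorb}
 |v|_0\leq\varepsilon(\delta)\|w\|_t\|v\|_t\leq\tfrac12(|v|_0+|v|_t).
\end{equation}
Thus $|v|_0\leq|v|_t$, and so $\|v\|_t\leq2^{t+1}|v|_t$. Since
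$|v|_s\leq\|v\|_t$ and $\|v\|_\infty\lesssim\|v\|_t$, both conclusions hold for
$h=\delta$.
\end{proof}

\subsection{Sobolev Spaces over Riemannian Manifolds}
Fix finitely many charts $\psi_j:O_j\to\RR^d$, each onto $\RR^d$, and a smooth
partition of unity $\{\chi_j\}$ on $M$ with $\supp\chi_j\subset O_j$. We use
the standard description of the Sobolev norm of order $r\geq0$,
\begin{equation}
\label{eq:charts}
 \|u\|_{\W{r}}\approx\sum_j\|u_j\|_r,\qquad u_j:=(\chi_ju)\circ\psi_j^{-1}.
\end{equation}
Up to equivalence, it is independent of the charts and agrees with the
definition by covariant derivatives and interpolation \cite[Ch.~4]{taylor}.

Fix $h_M\in(0,1]$ so that the closed $2h_M$-neighborhood of each
$\supp\chi_j$ lies in $O_j$, and let $L$ bound the differentials of the
$\psi_j$ on these compact neighborhoods. Integration along paths gives
\begin{equation}
\label{eq:lip}
 |\psi_j(p)-\psi_j(\xi)|\leq L\,d_M(p,\xi)
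\end{equation}
whenever $p\in\supp\chi_j$ and $d_M(p,\xi)\leq h_M$.

\begin{thm}
\label{th:zeros}
Let $M$ be as in Section~\ref{sec:intro}, and let $t>d/2$ and $0\leq s\leq t$
be real. If $\hn\leq h_M$ and $u\in\W{t}$ vanishes on $\Omega_n$, then
\begin{align*}
 \|u\|_{\W{s}}&\lesssim\hn^{t-s}\|u\|_{\W{t}},\\
 \|u\|_{C(M)}&\lesssim\hn^{t-d/2}\|u\|_{\W{t}}.
\end{align*}
\end{thm}
\begin{proof}
Write $h=\hn$. Every $x\in\RR^d$ is within $Lh$ of a zero of $u_j$. This is
trivial if $u_j(x)=0$. Otherwise $p:=\psi_j^{-1}(x)$ lies in $\supp\chi_j$, and
\eqref{eq:lip} applies to a sample $\xi$ nearest to $p$. By
Lemma~\ref{lem:zeros} and \eqref{eq:basic},
\[
 \|u_j\|_s\lesssim(h^t+h^{t-s})\|u_j\|_t,\quad
 \|u_j\|_\infty\lesssim h^{t-d/2}\|u_j\|_t.
\]
Use $h\leq1$ and sum over $j$.
\end{proof}

\begin{rem}
\label{rem:boundary}
If the compact manifold $M$ has a smooth boundary, some $u_j$ are defined on a
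closed half-space $D$, and each point of $D$ is within $Lh$ of a zero. Extend
$u_j$ to a function $v$ on $\RR^d$ by a higher-order reflection, which is
bounded on both $L^2$ and $W^{t,2}$ \cite[Ch.~4]{taylor}. Then
$|v|_0\leq A\|v\|_{L^2(D)}$ for a fixed $A$, and dilation preserves this
inequality. In the proof of Lemma~\ref{lem:zeros}, choose $\delta$ with
$A\varepsilon(\delta)\|w\|_t\leq2^{-t-1}$ and integrate the bound for
$|v(x)|^2$ over $D$ only. This again gives
$|v|_0\leq\frac12(|v|_0+|v|_t)$. Theorem~\ref{th:zeros} and the results of the
next section follow as before.
\end{rem}

\section{APPROXIMATIONS OF THE KOOPMAN OPERATOR $U_f$}
\label{sec:koopman}
We now bound the errors of $U_f^n=U_f\Pn$ and $\dkoop_f^n=\Pn U_f\Pn$. The first
operator requires knowledge of $f$ everywhere, while the second uses only the
values $f(\xi_i)$. Since $Q_ng$ vanishes on $\Omega_n$, Theorem~\ref{th:zeros}
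and \eqref{eq:stable} give, for $\hn\leq h_M$,
\begin{align}
 \|Q_ng\|_{\W{s}}&\lesssim\hn^{t-s}\|g\|_{\W{t}},\label{eq:Qs}\\
 \|Q_ng\|_{C(M)}&\lesssim\hn^{t-d/2}\|g\|_{\W{t}}.\label{eq:Qinf}
\end{align}

\begin{thm}
\label{th:proj}
Let $M$ be a smooth, compact, connected Riemannian $d$-manifold, let
$H_M\approx\W{t}$, and let $d/2<s\leq t$. For every $f:M\to M$, every
$g\in\W{t}$ and every $\Omega_n$ with $\hn\leq h_M$,
\[
 \|U_fg-U_f^ng\|_{f^*(\W{s})}\lesssim\hn^{t-s}\|g\|_{\W{t}}.
\]
\end{thm}
\begin{proof}
The error is $(Q_ng)\circ f$. By \eqref{eq:pullback} its norm is at most
$\|Q_ng\|_{\W{s}}$, and \eqref{eq:Qs} applies.
\end{proof}

\begin{cor}
\label{cor:pointwise}
Under the hypotheses of Theorem~\ref{th:proj}, for all $x\in M$,
\[
 |(U_fg)(x)-(U_f^ng)(x)|\lesssim\hn^{t-d/2}\|g\|_{\W{t}}.
\]
The same bound holds with $\hn^{t-s}$ in place of $\hn^{t-d/2}$.
\end{cor}
\begin{proof}
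The left side is $|(Q_ng)(f(x))|$. Use \eqref{eq:Qinf} and $\hn\leq1$.
\end{proof}

The next theorem is the main result.

\begin{thm}
\label{th:data}
Let $M$ be a smooth, compact, connected Riemannian $d$-manifold, let
$H_M\approx\W{t}$ with $t>d/2$, and let $f:M\to M$ satisfy
$f^*(H_M)\subseteq H_M$. Then $U_f$ has finite operator norm $\|U_f\|$ on
$\W{t}$, and
\begin{multline}
\label{eq:data}
 |(U_fg)(x)-(\dkoop_f^ng)(x)|\\
 \lesssim(1+\|U_f\|)\,\hn^{t-d/2}\|g\|_{\W{t}}
\end{multline}
for all $g\in\W{t}$, $x\in M$ and $\Omega_n$ with $\hn\leq h_M$. In particular,
\eqref{eq:main} holds for every $s\in[d/2,t]$, with $C$ independent of $g$, $x$
and $\Omega_n$.
\end{thm}
\begin{proof}
If $g_k\to g$ and $U_fg_k\to u$ in $H_M$, then
$u(x)=\lim_kg_k(f(x))=g(f(x))$ for every $x$. Hence $U_f$ is bounded by the
closed graph theorem. Next,
\[
 U_fg-\dkoop_f^ng=(Q_ng)\circ f+Q_n(U_f\Pn g).
\]
By \eqref{eq:Qinf}, the uniform norm of the right side is at most a constant
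times
\begin{equation}
\label{eq:intermediate}
 \hn^{t-d/2}\bigl(\|g\|_{\W{t}}+\|U_f\Pn g\|_{\W{t}}\bigr).
\end{equation}
By \eqref{eq:stable}, $\|U_f\Pn g\|_{\W{t}}\lesssim\|U_f\|\,\|g\|_{\W{t}}$,
which proves \eqref{eq:data}. Finally, $\hn^{t-d/2}\leq\hn^{t-s}$ for
$s\geq d/2$, since $\hn\leq1$.
\end{proof}

\section{EXAMPLES}
\label{sec:examples}
The proofs are complete. The following examples show that the range of $s$ and
the dependence on $f$ in Theorem~\ref{th:data} are necessary.

\subsection{The Exponent Cannot Be Increased}
Let $f$ be surjective with $f^*(H_M)\subseteq H_M$. The identity on any $M$ and
an irrational rotation of the circle are examples. Take any $\Omega_n$ with
small $h=\hn$, a point $p$ at distance $h$ from $\Omega_n$, and an index $j$
with $p\in\supp\chi_j$. Fix a smooth function $b$ supported in the unit ball of
$\RR^d$ with $b(0)=1$. Set
\[
 g:=b\Bigl(\frac{\psi_j(\cdot)-\psi_j(p)}{ch}\Bigr)
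\]
on $O_j$, and $g:=0$ elsewhere. If $c>0$ is small enough, depending only on
the charts, then $g$ vanishes on $\Omega_n$. Hence $\Pn g=0$ and
$\dkoop_f^ng=0$, so the left side of \eqref{eq:main} equals $1$ at a preimage
of $p$. By scaling, $\|g\|_{\W{t}}\lesssim h^{d/2-t}$. Since $U_f$ is bounded,
the right side is $O(h^{d/2-s})$. Letting $h\to0$ shows that \eqref{eq:main}
fails for every $s<d/2$.

\subsection{The Constant Depends on the Dynamics}
The last step of the proof in \cite{source} replaces $U_f\Pn g$ by $U_fg$ in a
bound like \eqref{eq:intermediate}. We show that this cannot be done uniformly
in $f$, which is why the closed graph theorem was used above.

Let $M=\RR/\ZZ$, $t=2$ and $s=1$. Fix an arbitrarily large integer $N$, put
$a=1/N$, and for $0<\tau<a/2$ take the samples
\[
 \Omega^\tau:=\{0,\tau,a,2a,\dots,(N-1)a\},
\]
whose fill distance is $a/2$. All smooth $g$ supported in $(a/2,3a/2)$ with
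$g(a)=1$ have the same interpolant $\ell_\tau:=P_{\Omega^\tau}g$. By
\eqref{eq:stable} the $\ell_\tau$ are bounded in $\W{2}$, and hence uniformly
Lipschitz. So there is $y\in(a/2,a)$ with $\ell_\tau(y)\geq1/2$ for all $\tau$.

Fix one such $g$ supported in $(y,3a/2)$. Let $f_\tau$ be a smooth
diffeomorphism that fixes $0$ and every point of $\supp g$, and sends $\tau$ to
$y$. Then $f_\tau^*(H_M)=H_M$ and $U_{f_\tau}g=g$. Apart from $C$, the right
side of \eqref{eq:main} is therefore independent of $\tau$. However,
$q_\tau:=\dkoop_{f_\tau}^ng$ interpolates $\ell_\tau\circ f_\tau$, so
$q_\tau(0)=0$ and $q_\tau(\tau)\geq1/2$. Its Lipschitz constant, and with it
$\|q_\tau\|_{H_M}$, tends to infinity as $\tau\to0$.

It remains to pass to the uniform norm. The space $H_{\Omega^\tau}$ is spanned
by $\Ker_{M,ka}$ for $0\leq k<N$ and $(\Ker_{M,\tau}-\Ker_{M,0})/\tau$. Since
\[
 \Bigl|\frac{u(\tau)-u(0)}{\tau}-u'(0)\Bigr|\leq\tau^{1/2}\|u''\|_{L^2},
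\]
the last function converges in $H_M$, and hence uniformly, to the representer
of $u\mapsto u'(0)$. The limiting family is linearly independent, because the
functionals it represents are. For small $\tau$, the norms of $H_M$ and $C(M)$
on $H_{\Omega^\tau}$ are thus both equivalent to the Euclidean norm of the
coefficients, uniformly in $\tau$. Hence $\|q_\tau\|_{C(M)}\to\infty$, and no
single constant in \eqref{eq:main} serves all the maps $f_\tau$.

\section{CONCLUSIONS AND FUTURE WORK}
For Sobolev native spaces of order $t>d/2$ on a compact manifold, the
projection-based bounds of \cite{source} and, under invariance of the native
space, the data-dependent bound for $s\geq d/2$ all come from one inequality,
\eqref{eq:absorb}, proved at one fixed spacing of the zeros. The argument uses
Plancherel's theorem and is therefore specific to Sobolev spaces based on
$L^2$. It would be useful to have an equally short treatment of noisy samples,
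where the residual is small on $\Omega_n$ but does not vanish.

\begin{thebibliography}{99}

\bibitem{philipp}
F.~Philipp, M.~Schaller, K.~Worthmann, S.~Peitz, and F.~N\"uske, ``Error bounds
for kernel-based approximations of the Koopman operator,'' arXiv:2301.08637.

\bibitem{koehne}
F.~K\"ohne, F.~Philipp, M.~Schaller, A.~Schiela, and K.~Worthmann,
``$L^\infty$-error bounds for approximations of the Koopman operator by kernel
extended dynamic mode decomposition,'' \emph{SIAM J. Appl. Dyn. Syst.},
vol.~24, 2025.

\bibitem{survey}
I.~Mezi\'c, J.~Cort\'es, K.~Worthmann, M.~Lazar, and A.~Lederer, ``Koopman
operator theory: fundamentals, control, and applications,'' arXiv:2607.01819.

\bibitem{source}
S.~T. Paruchuri, J.~Guo, M.~Kepler, T.~Ryan, H.~Wang, A.~J. Kurdila, and
D.~Stilwell, ``Intrinsic and extrinsic approximation of Koopman operators over
manifolds,'' arXiv:2004.05327.

\bibitem{duchon}
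J.~Duchon, ``Sur l'erreur d'interpolation des fonctions de plusieurs variables
par les $D^m$-splines,'' \emph{RAIRO Anal. Num\'er.}, vol.~12, 1978.

\bibitem{mp}
W.~R. Madych and E.~H. Potter, ``An estimate for multivariate interpolation,''
\emph{J. Approx. Theory}, vol.~43, 1985.

\bibitem{nww}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland, ``Sobolev bounds on functions
with scattered zeros, with applications to radial basis function surface
fitting,'' \emph{Math. Comp.}, vol.~74, 2005.

\bibitem{hnw}
T.~Hangelbroek, F.~J. Narcowich, and J.~D. Ward, ``Polyharmonic and related
kernels on manifolds: interpolation and approximation,'' arXiv:1012.4852.

\bibitem{fw}
E.~Fuselier and G.~B. Wright, ``Scattered data interpolation on embedded
submanifolds with restricted positive definite kernels: Sobolev error
estimates,'' \emph{SIAM J. Numer. Anal.}, vol.~50, 2012.

\bibitem{fischer}
D.~Fischer and H.~Wendland, ``Kernel-based learning of manifold-to-manifold
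maps from scattered data,'' arXiv:2607.02789.

\bibitem{pes1}
I.~Pesenson, ``An approach to spectral problems on Riemannian manifolds,''
arXiv:1403.4983.

\bibitem{pes2}
I.~Pesenson, ``Variational splines on Riemannian manifolds with applications to
integral geometry,'' arXiv:1104.1709.

\bibitem{jm}
P.~Jaming and E.~Malinnikova, ``An uncertainty principle and sampling
inequalities in Besov spaces,'' arXiv:1503.08590.

\bibitem{groch}
K.~Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser,
2001.

\bibitem{taylor}
M.~E. Taylor, \emph{Partial Differential Equations I: Basic Theory}, 2nd~ed.
Springer, 2011.

\end{thebibliography}
\end{document}
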